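\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{Optimal bounds for pruned dynamic programming trees
with finitely many constant velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic programming trees for finite horizon problems, with time step
$h$, that are pruned independently of the cost to at most $k^{-d}$ nodes per
level on average. The dynamics is $\dot y=u$, with $u$ in a finite set
$U\subset\R^d$ not contained in a hyperplane, and the error is the worst case
over Lipschitz costs. Let $r$ be the rank of the group generated by $U-U$.
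If $r>d$, no rule for merging nodes converges with $k$ proportional to $h$, so a
bound $O(h+k)$ is impossible. If $U$ is also badly approximable, the error of the
best merging rule has exact order $h+\min\{1,k/h\}^{r/(r-d)}$. For almost every
$U$ with at least $d+2$ points, the same holds up to an arbitrarily small change
in the exponent. For these sets the threshold for first order convergence is
therefore $k=h^{2-d/r}$. We prove that its exponent cannot be improved even if
branches may also be deleted.
\end{abstract}

\section{Introduction}

The tree structure algorithm of Alla, Falcone and Saluzzi \cite{AFS} solves a
finite horizon control problem by dynamic programming on the points generated by
the discrete dynamics. The tree is built before the cost is used. To limit its
growth, nodes of the same level are merged when their distance is at most a
tolerance $k$. With time step $h$, the displacements along a branch may add up to
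a quantity of size $k/h$, and first order convergence is proved in \cite{SAF} for
$k=O(h^2)$.

De Frutos and Novo \cite{FN}, following their work on the infinite horizon case
\cite{FN0}, state a bound $O(h+k)$ for a semi-Lagrangian method with mesh size
$k$; see also \cite{AM}. In the introduction of \cite{FN} they describe the
tolerance $O(h^2)$ as too demanding, and they assert that their analysis can
remove the division by $h$ responsible for it. In this paper we ask how far the
tolerance can really be relaxed. We do not use the estimates of \cite{FN,FN0,AM}.

We consider the dynamics $\dot y=u$, with $u$ in a finite set $U\subset\R^d$ not
contained in a hyperplane. Euler's method is exact for it, so the effect of
pruning is isolated. We allow any rule that is independent of the cost and keeps
at most $k^{-d}$ nodes per level on average, and we measure the largest error over
Lipschitz costs. The answer depends on the arithmetic of $U$. Let $r\ge d$ be the
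rank of the additive group generated by $U-U$. For $r=d$ the tree lies on a
lattice and has first order with $k$ proportional to $h$. For $r>d$ we prove the
following.
\begin{itemize}
\item With $k$ proportional to $h$, the error of every merging rule stays away
from zero, already for affine costs (Theorem~\ref{th:dich}).
\item If $U$ is badly approximable, the error of the best merging rule has exact
order
\[
h+\min\{1,k/h\}^{r/(r-d)}.
\]
For almost every $U$ with at least $d+2$ points this holds up to an arbitrarily
small change in the exponent (Theorem~\ref{th:sharp}). Thus a suitable rule
relaxes $k=h^2$ to $k=h^{2-d/r}$, and no merging rule does better.
\item For the same sets, the exponent $2-d/r$ remains optimal for first order
convergence when branches may be deleted as well as merged
(Theorem~\ref{th:del} and Corollary~\ref{cor}).
\end{itemize}
A basic example is the planar eikonal dynamics with $M$ equally spaced directions,
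for which $r$ is Euler's totient $\varphi(M)$. Under merging, the least number of
nodes per level that gives first order is of order $h^{-3}$ for $8$ directions and
$h^{-7/2}$ for $16$. For $6$ directions $O(h^{-2})$ nodes suffice. The tolerance
$h^2$ only guarantees $O(h^{-4})$.

The earlier results on pruning that we know are upper bounds. Besides \cite{SAF},
the same $h^2$ condition appears in grid methods for differential inclusions
\cite{BR}. The alternative between discrete and dense reachable sets for finitely
many controls is studied in \cite{BMP}. The closest lower bound comes from
streaming algorithms. Wang \cite{Wang} shows that deterministic approximate
counting needs as many states as exact counting, up to a constant for a fixed
alphabet. In our terms this is the lattice case $U=\{0,e_1,\dots,e_d\}$, with
$h^{-d}$ nodes per level. We take from \cite{Wang} the idea of labelling nodes by
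rectangles and following a monotone potential; interval labels appear earlier in
\cite{Ajtai}. Our potential is different, and it detects translations much shorter
than one time step.

That argument needs every control to be available at every node. To allow
deletions we use instead an entropy estimate summed over scales, a device familiar
in fractal geometry \cite{HS}. The upper bound replaces the velocities by
simultaneous Diophantine approximations, as is done for weights in combinatorial
optimization in \cite{FT}.

Section~2 describes the problem and the conditions on $U$. Section~3 defines pruned
trees. Section~4 treats merging, and Section~5 treats merging together with
deletion. The appendix contains the lattice bounds used in Section~4.

\section{Model problem and preliminary results}

Let $U=\{u^0,\dots,u^{M-1}\}\subset\R^d$ be a set not contained in an affine
hyperplane. For measurable $u:[0,1]\to U$ we consider
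\[
\dot y(t)=u(t),\quad y(0)=0,\qquad
J(u)=\int_0^1L(y(t),u(t),t)\,dt+g(y(1)),
\]
and we write $v=\inf_uJ(u)$. A cost $(L,g)$ is \emph{admissible} if $L$ and $g$
are Lipschitz with constant $1$ in each argument. We denote the Euclidean norm by
$|\cdot|$ and the $\ell^p$ norm by $|\cdot|_p$. The letters $c,C$ stand for
positive constants that may change from line to line. They depend only on $U$ and,
when present, on the parameters $\eps,\eta$.

Let $G$ be the additive group generated by $U-U$. It is isomorphic to $\Z^r$ for
some $r\ge d$, and it is discrete if and only if $r=d$. For $\gamma\in G$, let
$\|\gamma\|$ be the least number of elements of $U-U$ with sum $\gamma$. Under a
fixed isomorphism with $\Z^r$, this length is comparable to the Euclidean norm of
$\Z^r$. Clearly $|\gamma|\le C\|\gamma\|$.

For $r>d$ put $\nu=r/d-1$, and for $\eps\ge0$ consider the condition
\begin{equation}\label{dio}
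|\gamma|\ge c\,\|\gamma\|^{-\nu-\eps}\qquad\text{for all }\gamma\in G\setminus\{0\}.
\end{equation}
We call $U$ \emph{badly approximable} if $r>d$ and \eqref{dio} holds with $\eps=0$.
We call $U$ \emph{Diophantine} if $r>d$ and \eqref{dio} holds for every $\eps>0$.
The following examples rest on classical arguments.

\begin{lemma}\label{le:ex}
\begin{enumerate}
\item[(a)] For $M=5$ or $M\ge7$, the $M$-th roots of unity form a badly
approximable subset of $\R^2$, with $r=\varphi(M)$.
\item[(b)] For an integer $p\ge2$ and $\theta=2^{1/p}$, the set
$\{0,1,\theta,\dots,\theta^{p-1}\}^d$ is badly approximable, with $r=pd$.
\item[(c)] For $M\ge d+2$, almost every $U\in(\R^d)^M$ is Diophantine, with $r=M-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\omega=e^{2\pi i/M}$. Then $(\omega-1)\Z[\omega]\subset G\subset\Z[\omega]$,
so $r=\varphi(M)>2$. All algebraic conjugates of $\gamma\in G$ have modulus at most
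$2\|\gamma\|$. For $\gamma\ne0$ their product is a nonzero integer, and hence
$1\le|\gamma|^2(2\|\gamma\|)^{r-2}$.

(b) Here $G=\Z[\theta]^d$. The same argument, applied to a nonzero coordinate of
$\gamma$, gives $1\le|\gamma|(C\|\gamma\|)^{p-1}$.

(c) Put $r=M-1$ and fix $m\in\Z^r\setminus\{0\}$. Within a bounded part of
$(\R^d)^M$, the sets with $|\sum_lm_l(u^l-u^0)|\le|m|^{-\nu-\eps}$ have measure
$O(|m|^{-r-d\eps})$. Those for which the sum vanishes have measure zero. The
Borel--Cantelli lemma gives the result.
\end{proof}

Let $h=1/N$ and $t_n=nh$. For a word $(u_0,\dots,u_{N-1})\in U^N$ we set
\[
y_n=h\sum_{j<n}u_j,\qquad J_h=h\sum_{n=0}^{N-1}L(y_n,u_n,t_n)+g(y_N).
\]
The unpruned tree computes $\min J_h$. Its error is bounded by the sum-up rounding
argument of \cite{SBD}, which we recall.

\begin{lemma}\label{le:time}
For every admissible cost, $|\min J_h-v|\le Ch$.
\end{lemma}

\begin{proof}
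The cost $J_h$ of a word differs by at most $Ch$ from the cost $J$ of the
corresponding piecewise constant control. It is therefore enough to approximate a
measurable control $u$ by a piecewise constant one $\bar u$.

Put $D_a(t)=\int_0^t(1_{u=a}-1_{\bar u=a})$ for $a\in U$. On $[t_n,t_{n+1})$ let
$\bar u$ be a value $a$ that maximizes $D_a(t_n)+\int_{t_n}^{t_{n+1}}1_{u=a}$.
These numbers add up to $h$, so the largest is positive. By induction
$D_a(t_n)>-h$ for all $a$ and $n$. Since $\sum_aD_a=0$, we get $|D_a|\le Mh$ on
$[0,1]$. The two trajectories thus differ by at most $Ch$, and
\[
J(u)-J(\bar u)=\sum_a\int_0^1\bigl(L(y(t),a,t)-L(y(t),u^0,t)\bigr)D_a'(t)\,dt+O(h).
\]
The factor in parentheses is bounded by $C$ and is $C$-Lipschitz in $t$.
Integration by parts gives $|J(u)-J(\bar u)|\le Ch$.
\end{proof}

\section{Fully discrete approximation on pruned trees}

A \emph{pruned tree} $\T$ is a finite directed graph with levels
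$S_0,\dots,S_N$, where $S_0$ consists of a single root $s_0$. Each node $s$ has a
position $\zeta(s)\in\R^d$, and $\zeta(s_0)=0$. Each edge goes from one level to
the next and carries a label in $U$. Every node lies on a \emph{full path}, that
is, a path from the root to $S_N$. We call $\T$ a \emph{merged tree} if, for each
$u\in U$, exactly one edge with label $u$ leaves each node outside $S_N$. In a
general pruned tree any of these edges may be missing.

The method is
\begin{align*}
V(s)&=\min_{s\xrightarrow{u}s'}\{hL(\zeta(s),u,t_n)+V(s')\},&&s\in S_n,\quad n<N,\\
V(s)&=g(\zeta(s)),&&s\in S_N.
\end{align*}
Thus $V(s_0)$ is the least cost of a full path. The mean width and the error of
$\T$ are
\[
W=\frac1N\sum_{n=1}^N\#S_n,\qquad
\E=\sup_{(L,g)\text{ admissible}}|V(s_0)-v|.
\]

The algorithm of \cite{AFS,SAF} with tolerance $k\le1$ produces a merged tree. The
nodes of each level are $k$-separated and lie in a fixed ball, so $W\le Ck^{-d}$.
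Rounding to a grid also produces a merged tree, whether the grid is fixed or
depends on time.

We will use the $2d$ affine costs
\begin{equation}\label{test}
L(x,u,t)=\mp\, e_i\cdot u,\qquad g(x)=\pm\, e_i\cdot x,\qquad i=1,\dots,d,
\end{equation}
where $e_1,\dots,e_d$ is the canonical basis. Let $\E_0\le\E$ be the largest error
among them. If bounded costs are required, as in \cite{FN}, one can truncate $g$
outside a ball that contains the nodes and the reachable set.

For $s\in S_n$, let $K_s$ be the set of exact states $y_n$ of the words that label
paths from the root to $s$. Let $\prod_i[a_i(s),b_i(s)]$ be the smallest box
containing $K_s$. Inequalities between vectors are meant componentwise.

\begin{lemma}\label{le:box}
Every pruned tree satisfies $\E\ge h/2$ and
\begin{equation}\label{E0}
\E_0=\max_{\text{full paths}}|\zeta(s_N)-y_N|_\infty .
\end{equation}
For every node $s$ we have $|b(s)-a(s)|_\infty\le2\E_0$. For every edge
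$s\xrightarrow{u}s'$ we have
\begin{equation}\label{nest}
a(s')\le a(s)+hu,\qquad b(s)+hu\le b(s').
\end{equation}
\end{lemma}

\begin{proof}
The cost $L=t$, $g=0$ has $v=1/2$ and $V(s_0)=(1-h)/2$. For the costs \eqref{test}
we have $v=0$, and a full path costs $\pm e_i\cdot(\zeta(s_N)-y_N)$. This proves
\eqref{E0}. Two paths ending at $s$ can be continued in the same way to $S_N$, so
their states differ by at most $2\E_0$ in each coordinate. Finally, \eqref{nest}
follows from $K_s+hu\subset K_{s'}$.
\end{proof}

\section{Error analysis for merged trees}

The lower bounds of this section come from one inequality. It says that if short
words generate small translations, then an accurate tree has to resolve them.

\begin{lemma}\label{le:pot}
Let $\T$ be a merged tree. For $i=1,\dots,d$, let $\rho_i>0$ and $\gamma_i\in G$
satisfy $|\gamma_i-\rho_ie_i|_1\le\rho_i/2$ and $\|\gamma_i\|\le N/2$. Then
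\begin{equation}\label{main}
1\le C\,Wh^d\prod_{i=1}^d\rho_i+C(\E_0+h)\sum_{i=1}^d\frac{\|\gamma_i\|}{\rho_i}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\rho_i/2\le|\gamma_i|_1\le C\|\gamma_i\|$. Hence $N\ge2$, and
\eqref{main} is trivial if $\E_0\ge1$. Assume $\E_0<1$. Let $m(s)$ be the centre of
the box of $s$, and define
\[
\Psi_s(x)=\sum_{i=1}^d\min\{x_i-a_i(s),\,b_i(s)-x_i\}
=\tfrac12|b(s)-a(s)|_1-|x-m(s)|_1 .
\]
Let $\Omega_n=t_n\operatorname{conv}U$ and $x\in\Omega_n$, with $n\ge1$. Write
$x/t_n$ as a convex combination of $d+1$ controls and round the weights to
multiples of $1/n$ with sum $1$. This gives a word with $|x-y_n|_1\le C_1h$. The
word leads to a node $s\in S_n$, for which $\Psi_s(y_n)\ge0$ and thus
$\Psi_s(x)\ge-C_1h$. Set
\[
\psi_n=\Bigl(C_1h+\max_{s\in S_n}\Psi_s\Bigr)_+,\qquad I_n=\int_{\R^d}\psi_n\,dx .
\]
We have just seen that taking the positive part has no effect on $\Omega_n$. By
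Lemma~\ref{le:box}, $\psi_N$ is bounded by $C(\E_0+h)$ and vanishes outside a fixed
ball. Therefore $I_N\le C(\E_0+h)$.

Every control is available at every node, so \eqref{nest} gives
\begin{equation}\label{mono}
\psi_{n+1}(x+hu)\ge\psi_n(x),\qquad x\in\R^d,\quad u\in U.
\end{equation}
In particular $I_n$ is nondecreasing. Let $\gamma\in G$ and $R=\|\gamma\|\le N/2$.
Write $\gamma=p-p'$, where $p$ and $p'$ are sums of $R$ controls. Iterating
\eqref{mono} along the two words, we obtain
\[
\psi_{n+R}(x+hp)\ge\max\{\psi_n(x),\psi_n(x+h\gamma)\}.
\]
Hence $\int(\psi_n(x+h\gamma)-\psi_n(x))_+\,dx\le I_{n+R}-I_n$, and
\begin{equation}\label{shift}
\sum_{1\le n\le N/2}\int\bigl(\psi_n(x+h\gamma)-\psi_n(x)\bigr)_+dx
\le RI_N\le C\|\gamma\|(\E_0+h).
\end{equation}

Suppose now that $x\in\Omega_n$ lies in none of the boxes
$m(s)+\prod_i[-h\rho_i,h\rho_i]$ with $s\in S_n$. Take $s$ maximizing $\Psi_s(x)$,
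and take $i$ with $|x_i-m_i(s)|>h\rho_i$. For one choice of sign, moving $x$ by
$\pm h\rho_ie_i$ increases $\Psi_s$ by $h\rho_i$. Since $\Psi_s$ is $1$-Lipschitz
for $|\cdot|_1$, it follows that
$\psi_n(x\pm h\gamma_i)\ge\psi_n(x)+h\rho_i/2$. Consequently
\[
\operatorname{vol}\Omega_n\le\#S_n\prod_i(2h\rho_i)
+\sum_{i,\pm}\frac2{h\rho_i}\int\bigl(\psi_n(x\pm h\gamma_i)-\psi_n(x)\bigr)_+dx .
\]
Multiply by $h$ and sum over $1\le n\le N/2$. The left-hand side is then at least
$c$, and \eqref{shift} gives \eqref{main}.
\end{proof}

The first consequence needs no Diophantine condition.

\begin{theorem}\label{th:dich}
If $r=d$, there are merged trees with $W\le Ch^{-d}$ and $\E\le Ch$ for every $h$.
If $r>d$, then for every $A>0$ there are $c_A,h_A>0$ such that every merged tree
with $h\le h_A$ and $W\le Ah^{-d}$ satisfies $\E\ge\E_0\ge c_A$.
\end{theorem}

\begin{proof}
If $r=d$, the exact states of level $n$ lie in a bounded part of the shifted
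lattice $t_nu^0+hG$. We merge only coincident nodes and apply Lemma~\ref{le:time}.

If $r>d$, there is a sequence of nonzero elements of $G$ that tend to zero and
whose directions converge. By \eqref{E0}, an orthogonal change of coordinates
changes $\E_0$ by a factor at most $\sqrt d$. We may therefore assume that the limit
direction is $e_1$. Since $G$ contains a lattice of $\R^d$, we can fix $\rho_i$ and
$\gamma_i$ with $|\gamma_i-\rho_ie_i|_1\le\rho_i/2$ for $i\ge2$.

Take $\gamma_1$ from the sequence and put $\rho_1=|\gamma_1|$. Far enough along the
sequence, $|\gamma_1-\rho_1e_1|_1\le\rho_1/2$ and the first term on the right of
\eqref{main} is at most $1/2$. These choices do not depend on $h$. For small $h$,
Lemma~\ref{le:pot} then bounds $\E_0+h$ below by a positive constant.
\end{proof}

For $0<k\le1$, let $E(h,k)$ be the infimum of $\E$ over all merged trees with step
$h$ and $W\le k^{-d}$.

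\begin{theorem}\label{th:sharp}
Let $r>d$ and $\kappa=r/(r-d)$. If $U$ is badly approximable, then for all $h=1/N$
and $0<k\le1$,
\[
c\bigl(h+\min\{1,k/h\}^{\kappa}\bigr)\le E(h,k)
\le C\bigl(h+\min\{1,k/h\}^{\kappa}\bigr).
\]
If $U$ is Diophantine, then for each $\eta>0$ the lower bound holds with exponent
$\kappa+\eta$, and the upper bound holds with exponent $\kappa-\eta$.
\end{theorem}

\begin{proof}
Assume \eqref{dio} with $0\le\eps<\nu/r$, and put $p=(1+r\eps)/(\nu-r\eps)$. We
prove the lower bound with exponent $1+p$ and the upper bound with exponent
$(\nu+1)/(\nu+\eps)$. Both are continuous in $\eps$ and equal $\kappa$ at $\eps=0$,
so this proves the theorem.

\emph{Lower bound.} Since $E$ is nondecreasing in $k$, we may assume $k\le h$. Take
all $\rho_i$ equal to $\rho=c_1k/h$, with $c_1\le1$ so small that the first term on
the right of \eqref{main} is at most $1/2$. Apply Lemma~\ref{le:lat}(a) of the
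appendix with $R=(C/\rho)^{1/(\nu-r\eps)}$ and $C$ large. It gives $\gamma_i\in G$
with
\[
|\gamma_i-\rho e_i|_1\le\rho/2,\qquad\|\gamma_i\|\le C\rho^{-p}.
\]
If $\|\gamma_i\|\le N/2$ for all $i$, Lemma~\ref{le:pot} yields
$\E_0+h\ge c\rho^{1+p}$. Otherwise $h\ge c\rho^p$, and the same inequality holds.
We conclude using $\E\ge\max\{\E_0,h/2\}$.

\emph{Upper bound.} For $R\ge1$, take the lattice $\Gamma$ and the velocities
$\tilde u\in u^0+\Gamma$ of Lemma~\ref{le:lat}(b). Let $S_n$ consist of the distinct
points $h\sum_{j<n}\tilde u_j$, and let the edge with label $u$ go from $x$ to
$x+h\tilde u$. The points of $S_n$ lie in a fixed ball and are
$chR^{-\nu-\eps}$-separated. Hence $\#S_n\le(C_2R^{\nu+\eps}/h)^d$.

Along any path, the positions differ from the exact states by at most
$CR^{-\nu-1}$. The cost of the path thus differs from $J_h$ by at most
$CR^{-\nu-1}$, and Lemma~\ref{le:time} gives $\E\le C(h+R^{-\nu-1})$. If
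$k\le h/C_2$, we choose $R^{\nu+\eps}=h/(C_2k)$. If $k>h/C_2$, we use the merged
tree with one node per level, placed at the origin, which has $W=1$ and $\E\le C$.
\end{proof}

\begin{remark}
The tree in the upper bound can be made to use only nodes of the unpruned tree.
Choose one incoming edge $s\xrightarrow{u}s'$ for each node $s'$, and redefine
$\zeta(s')=\zeta(s)+hu$ level by level. Each node moves by at most $CR^{-\nu-1}$, so
the bound is unchanged. The upper bound concerns this particular rule. We do not
claim it for the distance criterion of \cite{AFS}.
\end{remark}

\begin{remark}
By Lemma~\ref{le:ex}, $\kappa$ can be arbitrarily close to $1$. The term $k/h$
itself is attained when $U$ is a compact convex set with nonempty interior. Allow
one edge for each $u\in U$. Lemmas~\ref{le:box} and \ref{le:pot} keep their proofs,
with infima and suprema over paths. For small $\rho$ we can take
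$\gamma_i=\rho e_i\in U-U$, and we obtain $E(h,k)\ge c(h+\min\{1,k/h\})$. The costs
used here are affine, so the convexity assumption (CA) of \cite{FN} holds.
\end{remark}

\section{Error analysis when branches may be deleted}

In a general pruned tree \eqref{mono} fails. Such a tree may keep only words that
are easy to merge, and a Lipschitz cost cannot force it to follow a given word
exactly. We show that this freedom does not change the exponent needed for first
order convergence.

In this section $U$ is Diophantine and $\T$ is any pruned tree. Put $\delta=\E$ and
$\ell=\log(1/\delta)$. Fix $\eps>0$ and an integer $q\ge1$, which will be the number
of scales. Constants written $C_q$ may depend on $q$, while $c$ and $C$ do not. Let
$B$ be the largest multiple of $q$ with $B^{q+3}\le1/\delta$. We assume that
$\delta$ is so small that $B\ge16q^2$. Then
\begin{equation}\label{B}
\tfrac12\delta^{-1/(q+3)}\le B\le\delta^{-1/(q+3)}.
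\end{equation}
Define $R_j=\lceil2\delta N\rceil B^{j+2}$ for $0\le j\le q$. Since $2\delta N\ge1$
by Lemma~\ref{le:box},
\begin{equation}\label{R}
B^2\le2\delta NB^{j+2}\le R_j\le4\delta NB^{j+2}\le4N/B.
\end{equation}

We use the distance $\varrho(x-x')$ on $\R^d$, where
\[
\varrho(x)=\min_{\gamma\in G}\Bigl\{\|\gamma\|+\frac{|x-\gamma|}{B\delta}\Bigr\}.
\]
The function $\varrho$ is symmetric and subadditive. It satisfies
$\varrho(\gamma)\le\|\gamma\|$ on $G$ and, since $B\delta\le1$, also
$c|x|\le\varrho(x)\le|x|/(B\delta)$. Moreover, for $A\ge1$ and $R>0$:
\begin{itemize}
\item[(P)] A $\varrho$-ball of radius $AR$ contains at most $CA^{r+d}$ points at
mutual distances at least $R$.
\end{itemize}
Indeed, the points of the ball centred at $0$ can be written as $\gamma+B\delta x$
with $\|\gamma\|\le AR$ and $|x|\le AR$. The two ranges can be covered,
respectively, by $CA^r$ and $CA^d$ sets of diameter less than $R/2$.

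For $s\in S_n$ put $z(s)=b(s)/h-nu^0$. We call the sets of indices
$[iR_0,(i+1)R_0)$, $i\ge0$, \emph{blocks}.

\begin{lemma}\label{le:shadow}
For every word $(w_n)\in U^N$ that is constant on blocks, there is a full path
$s_0,\dots,s_N$ such that
\[
\sum_{n=0}^{N-1}\theta_n\le CN/B,\qquad\text{where }
\theta_n=\varrho\bigl(z(s_{n+1})-z(s_n)-(w_n-u^0)\bigr).
\]
\end{lemma}

\begin{proof}
Let $w(t)$ be the corresponding control, and put $\tau=hR_0\ge2\delta B^2$. The cost
\[
L(x,u,t)=\frac{\operatorname{dist}(t,\tau\Z)\,|u-w(t)|}{1+\operatorname{diam}U},
\qquad g=0,
\]
is admissible, because $L$ vanishes at the switching times of $w$. It has $v=0$.
Hence some full path, with labels $u_n$, costs at most $\delta$.

Since $B\le R_0\le N$, at most $CN/B$ indices satisfy
$\operatorname{dist}(t_n,\tau\Z)<\tau/B$. Any other index with $u_n\ne w_n$
contributes at least $ch\tau/B\ge ch\delta B$ to the cost. Thus $u_n\ne w_n$ for at
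most $CN/B$ indices in total.

By \eqref{nest}, the vectors $\beta_n=(b(s_{n+1})-b(s_n))/h-u_n$ have nonnegative
components. Therefore
\[
\sum_n|\beta_n|\le\Bigl|\sum_n\beta_n\Bigr|_1=N\,|b(s_N)-y_N|_1\le2d\delta N.
\]
The result follows from
$\theta_n=\varrho(u_n-w_n+\beta_n)\le1_{u_n\ne w_n}+|\beta_n|/(B\delta)$.
\end{proof}

Number the controls so that the differences $u^l-u^0$, $1\le l\le r$, are
independent over $\mathbb Q$, and the first $d$ of them are independent over $\R$.
For $1\le j\le q$, put $r_j=r$ if $R_j^{1+\nu+\eps}\le1/\delta$, and $r_j=d$
otherwise. Define
\[
\mathcal A_j=\Bigl\{R_{j-1}\sum_{l=1}^{r_j}m_l(u^l-u^0):\
m_l\in\Z,\ 0\le m_l\le\frac B{rq}\Bigr\}.
\]
Then $r_j\log B-C_q\le\log\#\mathcal A_j\le C\ell$.

\begin{lemma}\label{le:sep}
Distinct points of $\mathcal A_j$ are at $\varrho$-distance at least $cR_{j-1}$.
\end{lemma}

\begin{proof}
Let $\gamma$ be their difference. If $r_j=d$, then
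$\varrho(\gamma)\ge c|\gamma|\ge cR_{j-1}$. Suppose $r_j=r$. Since $\gamma$ is
$R_{j-1}$ times a nonzero element of $G$, we have
$c_0R_{j-1}\le\|\gamma\|\le R_j$ for a constant $0<c_0\le1$. Let $\gamma'\in G$
satisfy $\|\gamma'\|<c_0R_{j-1}$. Then $0<\|\gamma-\gamma'\|\le2R_j$, and
\eqref{dio} gives
\[
\frac{|\gamma-\gamma'|}{B\delta}\ge\frac{cR_j^{-\nu-\eps}}{B\delta}
\ge\frac{cR_j}B=cR_{j-1}.
\]
So every term in the minimum defining $\varrho(\gamma)$ is at least $cR_{j-1}$.
\end{proof}

\begin{theorem}\label{th:del}
Let $U$ be Diophantine and $0<\eta<1$. Every pruned tree satisfies
\begin{equation}\label{del}
W\ge c\,\E^{\,\eta-d}\max\bigl\{1,\;h\,\E^{-1-d/r}\bigr\}^{r-d}.
\end{equation}
\end{theorem}

\begin{proof}
We will choose $\eps$ and $q$ depending only on $U$ and $\eta$. If $\delta$ is not
small enough for $B\ge16q^2$ to hold, \eqref{del} follows from $W\ge1$ by reducing
$c$.

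We write $H$ for Shannon entropy and use the following form of Fano's inequality.
Suppose that $X$ takes at most $e^{C\ell}$ values. Suppose also that, outside an
event of probability $p$, it lies in a set of at most $K$ values determined by $Y$.
Conditioning on the indicator of that event gives
\begin{equation}\label{fano}
H(X\mid Y)\le\log(2K)+Cp\ell .
\end{equation}

\emph{Step 1: a random word.} Say that block number $i$ has type
$j\in\{1,\dots,q\}$ if $i\equiv j\pmod q$. Call the sets $[iR_j,(i+1)R_j)$
\emph{$j$-intervals}. Each $j$-interval contains $B^j/q$ blocks of type $j$.

For every $j$ and every $j$-interval that meets $[0,N)$, draw independently a
uniform element $\xi=R_{j-1}\sum_lm_l(u^l-u^0)$ of $\mathcal A_j$. Fill the blocks
of type $j$ in that interval in a fixed order, giving the control $u^l$ to
$m_lB^{j-1}$ of them and $u^0$ to the rest. This is possible because
$\sum_lm_l\le B/q$. These blocks contribute exactly $\xi$ to $\sum_n(w_n-u^0)$.
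Keep the first $N$ letters, and for each outcome fix a path $s_0,\dots,s_N$ given by
Lemma~\ref{le:shadow}.

\emph{Step 2: positions at each scale.} For $0\le j\le q$, let $\mathcal N_j$ be a
maximal subset of $\{z(s):s\text{ a node}\}$ with mutual $\varrho$-distances at
least $R_j$. For each node choose $P_j(s)\in\mathcal N_j$ within distance $R_j$ of
$z(s)$. We have $|z(s)|\le CN$, so \eqref{R} gives
$\varrho(z(s))\le C\delta^{-2}R_j$. By (P), $\log\#\mathcal N_j\le C\ell$. Define
\[
H_j=\frac1N\sum_{n=1}^NH(P_j(s_n)).
\]
Then $H_q\ge0$ and, by concavity of the logarithm,
$H_0\le N^{-1}\sum_n\log\#S_n\le\log W$. We claim that
\begin{equation}\label{gain}
H_{j-1}-H_j\ge r_j\log B-C_q-C\ell/q^2,\qquad1\le j\le q.
\end{equation}

\emph{Step 3: proof of \eqref{gain}.} Fix $j$ and $n_0\in\{1,\dots,2R_j\}$. Let
$n_i=n_0+2iR_j$, $0\le i\le m$, be all the terms of this progression up to $N$. By
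\eqref{R}, $m+1\ge\lfloor B/8\rfloor\ge2q^2$. Also $N\le2(m+2)R_j\le6mR_j$. Put
\[
X_i=P_{j-1}(s_{n_i}),\qquad Y_i=P_j(s_{n_i}).
\]
Call the window $[n_{i-1},n_i)$ \emph{bad} if the sum of $\theta_n$ over it exceeds
$q^2R_{j-1}$, and let $p_i$ be the probability of this event. By
Lemma~\ref{le:shadow}, each outcome has at most $CN/(q^2R_j)$ bad windows. Hence
\begin{equation}\label{bad}
\sum_{i=1}^mp_i\le Cm/q^2.
\end{equation}
Let $\Delta_i$ be the sum of $w_n-u^0$ over window $i$. If the window is not bad,
subadditivity gives
\begin{equation}\label{good}
\varrho\bigl(z(s_{n_i})-z(s_{n_{i-1}})-\Delta_i\bigr)\le q^2R_{j-1}.
\end{equation}

We first bound the entropy of the coarse positions. Since
$\varrho(\Delta_i)\le2R_j$, \eqref{good} implies
$\varrho(Y_i-Y_{i-1})\le(q^2+4)R_j$. By (P) and \eqref{fano},
$H(Y_i\mid Y_{i-1})\le C_q+Cp_i\ell$. With \eqref{bad} we obtain
\begin{equation}\label{coarse}
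H(Y_0,\dots,Y_m)\le C\ell+m(C_q+C\ell/q^2).
\end{equation}

We next show that the fine positions almost determine the random choices at scale
$j$. Each window has length $2R_j$, so it contains a whole $j$-interval. Let $\xi_i$
be the element of $\mathcal A_j$ drawn for the first such interval. Let $F$ collect
all draws, at all scales, other than $\xi_1,\dots,\xi_m$. Then $\Delta_i-\xi_i$ is a
function of $F$. If \eqref{good} holds, $\xi_i$ lies within distance
$(q^2+2)R_{j-1}$ of the point $X_i-X_{i-1}-(\Delta_i-\xi_i)$. Lemma~\ref{le:sep},
(P) and \eqref{fano} give
\[
H(\xi_i\mid X_{i-1},X_i,F)\le C_q+Cp_i\ell .
\]
By independence and the chain rule,
\begin{align*}
m\log\#\mathcal A_j&=H(\xi_1,\dots,\xi_m\mid F)\\
&\le H(X_0,\dots,X_m)+\sum_{i=1}^mH(\xi_i\mid X_{i-1},X_i,F)\\
&\le\sum_{i=0}^mH(X_i\mid Y_i)+H(Y_0,\dots,Y_m)+m(C_q+C\ell/q^2).
\end{align*}
We always have $\varrho(X_i-Y_i)\le2R_j$, so $H(Y_i\mid X_i)\le C$ by (P). Thus
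$H(X_i\mid Y_i)\le H(X_i)-H(Y_i)+C$. Using \eqref{coarse}, together with
$\log\#\mathcal A_j\le C\ell$ and $m+1\ge q^2$, we reach
\[
\sum_{i=0}^m\bigl(H(X_i)-H(Y_i)\bigr)
\ge(m+1)\bigl(\log\#\mathcal A_j-C_q-C\ell/q^2\bigr).
\]
As $n_0$ varies, the progressions partition $\{1,\dots,N\}$. Summing over $n_0$
proves \eqref{gain}.

\emph{Step 4: the sum over scales.} Let $q_*$ be the number of indices $j$ with
$r_j=r$, and put $Q=h\delta^{-1-1/(1+\nu+\eps)}$. If $q_*<q$, then
$R_{q_*+1}>\delta^{-1/(1+\nu+\eps)}$, and \eqref{R} gives $B^{q_*+3}\ge Q/4$. If
$q_*=q$, then \eqref{B} and $Q\le2/\delta$ give $B^{q_*+3}\ge Q/C_q$. In both cases
\eqref{B} yields
\[
q_*\log B\ge\log\max\{1,Q\}-3\ell/q-C_q,\qquad q\log B\ge\ell-3\ell/q-C_q.
\]
Adding \eqref{gain} over $j$, we find
\[
\log W\ge d\ell+(r-d)\log\max\{1,Q\}-C\ell/q-C_q .
\]
Finally, $1/(1+\nu+\eps)\ge d/r-\eps$, so $Q\ge\delta^{\eps}h\delta^{-1-d/r}$. Take
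$\eps=\eta/(2r)$, and then take $q$ with $C/q\le\eta/2$. This gives \eqref{del}.
\end{proof}

\begin{corollary}\label{cor}
Let $U$ be Diophantine and $A,\eta>0$. There is $c=c(U,A,\eta)>0$ such that every
pruned tree has the following properties.
\begin{enumerate}
\item[(a)] If $\E\le Ah$, then $W\ge c\,h^{-d(2-d/r)+\eta}$.
\item[(b)] If $W\le Ah^{-d}$, then $\E\ge c\,h^{\mu+\eta}$, where
$\mu=r^2/(r^2+rd-d^2)<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For any $0<\eta'<1$, Theorem~\ref{th:del} gives
$W\ge c\,h^{r-d}\E^{\,\eta'-(r^2+rd-d^2)/r}$. Both statements follow by taking
$\eta'$ small.
\end{proof}

\begin{remark}
By Theorem~\ref{th:sharp}, the exponent $d(2-d/r)$ in (a) is optimal. We do not
know whether the exponent in (b) is optimal. For eight equally spaced directions in
the plane, (b) shows that no pruned tree with $O(h^{-2})$ nodes per level has order
greater than $4/5$. All our lower bounds use that the same tree serves for
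different costs, as it does in \cite{AFS,SAF}. They do not cover rules that use the
cost to decide what to prune, or methods that interpolate between nodes.
\end{remark}

\appendix
\section{Lattice bounds}

Let $\lambda_1\le\dots\le\lambda_r$ be the successive minima of $\Z^r$ for a norm on
$\R^r$ with unit ball $\mathcal B$, and let $\lambda_j^*$ be those for the dual
norm. We use Minkowski's second theorem and Mahler's inequality
\cite[Chapter VIII]{Cassels}:
\[
\lambda_1\cdots\lambda_r\operatorname{vol}\mathcal B\le2^r,\qquad
\lambda_1\lambda_r^*\le r!\,.
\]
Every point of $\R^r$ is within distance $r\lambda_r$ of $\Z^r$. To see this, round
its coordinates with respect to $r$ independent integer vectors of norm at most
$\lambda_r$. The same holds for the dual norm, with $r\lambda_r^*$.

\begin{lemma}\label{le:lat}
Assume $r>d$ and \eqref{dio} for some $\eps\ge0$. Let $R\ge1$.
\begin{enumerate}
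\item[(a)] For each $a\in\R^d$ with $|a|\le1$, there is $\gamma\in G$ with
$\|\gamma\|\le CR^{1+r\eps}$ and $|\gamma-a|_1\le CR^{-\nu+r\eps}$.
\item[(b)] There is a lattice $\Gamma\subset\R^d$, with minimal distance at least
$cR^{-\nu-\eps}$, such that each $u\in U$ is within distance $CR^{-\nu-1}$ of a
point $\tilde u\in u^0+\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a linear map $\pi:\R^r\to\R^d$ that sends $\Z^r$ bijectively onto $G$. Let $P$
be the orthogonal projection onto $\ker\pi$. Let $\sigma$ be the right inverse of
$\pi$ with range $(\ker\pi)^\perp$, so that $x=\sigma\pi x+Px$. Consider the norm
\[
[x]_R=\max\{|x|/R,\ R^\nu|\pi x|\}.
\]
Its unit ball contains $\{|Px|\le R/2,\ |\pi x|\le cR^{-\nu}\}$, and so has volume at
least $cR^{r-d-\nu d}=c$. A nonzero integer vector $m$ has $[m]_R\ge1$ if
$|m|\ge R$. If $|m|<R$, then $[m]_R\ge cR^{-\eps}$ by \eqref{dio}. Hence
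\[
\lambda_1\ge cR^{-\eps},\qquad\lambda_r\le CR^{r\eps},\qquad\lambda_r^*\le CR^{\eps}.
\]
For (a), choose $m\in\Z^r$ with $[m-\sigma a]_R\le CR^{r\eps}$ and take
$\gamma=\pi m$.

For (b), let $Q>0$ and approximate each row of $Q\pi$ by an integer vector in the
dual norm. We obtain an integer $d\times r$ matrix $\Phi=Q\pi+D$ with
$|Dx|\le CR^\eps[x]_R$, where $C$ does not depend on $Q$. In operator norms,
\[
\Phi=(QI+D\sigma)\pi+DP,\qquad|D\sigma|\le C_3R^{\nu+\eps},\qquad
|DP|\le C_3R^{\eps-1}.
\]
Take $Q=2C_3R^{\nu+\eps}$ and put $A=QI+D\sigma$. Then $|A|\le2Q$ and
$|A^{-1}|\le2/Q$. The lattice $\Gamma=A^{-1}\Z^d$ has minimal distance at least
$1/(2Q)$. For $u\in U$, write $u-u^0=\pi m$ with $m\in\Z^r$, and set
$\tilde u=u^0+A^{-1}\Phi m$. Then $\tilde u\in u^0+\Gamma$ and
\[
|\tilde u-u|=|A^{-1}DPm|\le|m|R^{-\nu-1}\le CR^{-\nu-1}.\qedhere
\]
\end{proof}

\end{document}
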